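# Ridge Extrapolation in High-Dimensional Generalized Linear Models: The Exact Range of Variable Selection without a Signal Strength Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper determines when large coefficients of a generalized linear model can be separated from zero coefficients if weak signals are allowed and the sub-Gaussian design distribution is unknown. With $n$ observations, $p$ covariates and sparsity $q$, selection at a vanishing threshold is possible if and only if

$$\Delta_n=\min\left\{\frac{q\log(ep/q)}{n},\ n^{-1/\log(e+p/n)}\right\}\to0 .$$

For the identity, logit, probit and log links and $p\ge n\log^2n$, the smallest attainable threshold lies between two constant powers of $\Delta_n$, up to constant factors. The main tool is an estimator that extrapolates the ridge path from infinite penalty to zero penalty. For these links it selects at a polynomially small threshold for every bounded ratio $p/n$, without sparsity.

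***Keywords*:** generalized linear model, ridge path, thresholding, weak signals, minimax lower bound

**MSC:** 62J12, 62J07, 62C20

## 1. Introduction

Generalized linear models [1] are the standard regression models for continuous, binary and count responses, and ridge regression [2] is a standard way of stabilizing them. A ridge estimator becomes a selection method once its small components are set to zero. [3] analyzed this method for linear models with fixed design, where the target is the projection of the parameter onto the row space of the design. [4] added debiasing and a bootstrap. Fang and Nie [5] considered generalized linear models. Their main result, Theorem 3, states that thresholding at $a_n=C_1n^{-\alpha}$ keeps all coefficients slightly above $a_n$ and removes all those slightly below it. It needs no lower bound on the nonzero coefficients. However, it assumes sparsity, a bounded ratio $p/n$ and a nonsingular sample information matrix, and the last condition excludes $p>n$.

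Two lines of work address $p>n$. The first uses sparsity. [6] obtained selection without uniform signal strength by thresholding a debiased estimator, and [7, 8] developed debiasing for generalized linear models. These methods start from a consistent sparse estimator. [9] proved a lower bound of order $q\log p/n$ for one coefficient of a linear model, but only when $q\le p^a$ with $a<1/2$.

The second line allows dense coefficients. [10, 11] showed that the explained variance of a linear model with unknown covariance can be estimated consistently only slightly beyond $p\asymp n$. [11] also treated logistic regression with Gaussian covariates. [12] estimated coefficients of generalized linear models through Stein's identity, which requires Gaussian covariates or a universality condition. Most recently, [13] found the exact minimax exponent for a coefficient of a linear model when $p/n>1$ is bounded and the design is a linear transform of independent entries. Remark 3.8 of [13] suggests $p=n^{1+o(1)}$ as the boundary for that dense linear model. For nonlinear links with general designs, the jackknife theory of [14] requires $p^{3/2}\ll n$.

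This paper makes two contributions. First, it gives a selection guarantee for $p>n$ with a nonlinear link, an arbitrary unknown sub-Gaussian design and no sparsity. Second, it proves a converse for every sparsity level, including $q\gg\sqrt p$, with the exact logarithmic factor. Together they replace the dimension and sparsity conditions of [5] by a necessary and sufficient condition.

Section 2.1 introduces the estimator. Section 2.2 gives the selection results, and Section 3 treats the standard models. The paper is theoretical and contains no numerical study. The proofs are in the Appendix.

## 2. Methodology and theoretical results

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)\in\mathbb R^p\times\mathbb R$, where

$$E(Y\mid X)=g(X^\top\beta_0)\tag{1}$$

and $g$ is known. Write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_{L^s}$ for the $L^s$ norm, and $[y]_\tau=\max\{-\tau,\min(y,\tau)\}$. Put $\gamma=e+p/n$ and fix $M\ge1$.

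**Assumption 1.** For every unit vector $v$, $E\exp\{(v^\top X)^2/M^2\}\le2$ and $E(v^\top X)^2\ge M^{-2}$.

**Assumption 2.** Model (1) holds, $\|\beta_0\|\le M$ and $EY^4\le M^4$.

**Assumption 3.** The function $g$ is twice continuously differentiable, $g'>0$, and $|g(u)|+|g'(u)|+|g''(u)|\le C_ge^{C_g|u|}$ for some $C_g$.

The coordinates of $X$ may be dependent, discrete or uncentered. The law of $X$ is unknown, and no sparsity of an inverse covariance or inverse information matrix is assumed.

### 2.1 *Extrapolated ridge estimators*

The following condition is needed only for explicit rates.

**Assumption 4.** The response lies in an interval $\mathcal Y$ containing $0$. There are entire functions $A$ and $B$, real on $\mathbb R$, with $A=gB$ on $\mathbb R$ and

$$|A(z)|+|B(z)|\le C_\psi\exp\{C_\psi|\operatorname{Re}z|+C_\psi|\operatorname{Im}z|^2\}.$$

The score $\psi(y,u)=A(u)-yB(u)$ satisfies $\partial_u\psi(y,u)\ge\omega(u)$ on $\mathcal Y\times\mathbb R$, for a positive continuous function $\omega$.

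The population ridge solution with penalty $1/z$ solves $\beta=-zE\{X\psi(Y,X^\top\beta)\}$. We estimate its Taylor coefficients at $z=0$ and continue the series to $z=\infty$.

Choose constants $c_0>0$ and $L\ge2$, and let $K=\lfloor c_0\log n/\log\gamma\rfloor$. If $K=0$, set $\hat\beta=0$. Otherwise take disjoint blocks $I_1,\dots,I_K$ of $m=\lfloor n/K\rfloor$ observations. Put $\tau=n^{1/8}$, $\bar Y_i=[Y_i]_\tau$, $\psi_d(y)=\partial_u^d\psi(y,0)$ and

$$\hat F_{l,d}[v_1,\dots,v_d]=\frac1m\sum_{i\in I_l}X_i\,\psi_d(\bar Y_i)\prod_{a=1}^dX_i^\top v_a .$$

For nonempty $S\subset\{1,\dots,K\}$, define recursively

$$H_S=-\sum_{l\in S}\ \sum_{\pi\in\Pi(S\setminus\{l\})}\hat F_{l,|\pi|}[H_T:T\in\pi].\tag{2}$$

Here $\Pi(S)$ is the set of partitions of $S$, and the empty set has one partition, with no parts. Thus $H_S$ is a mixed derivative of a ridge estimator that gives each block its own weight. The extrapolated ridge estimator is

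$$\hat\beta=\sum_{k=1}^K\frac{c_{k,K}}{k!}H_{\{1,\dots,k\}},\qquad c_{k,K}=\sum_{j=k}^K[w^j]\left\{\frac{\phi(w)}{1-\phi(w)}\right\}^k,\tag{3}$$

where $\phi(w)=-L^{-1}\log\{1-(1-e^{-L})w\}$ and $[w^j]$ extracts a Taylor coefficient. Dynamic programming over subsets evaluates (2) in $O(npK3^K)$ operations, which is polynomial in $n$ and $p$.

Unbiased estimation of an approximating polynomial is the approach of [11] for linear models. The change of variable $\phi$ comes from the interpolation method of [15].

**Theorem 1** Fix $t>0$. Under Assumptions 1, 2 and 4, there are positive constants $c_0,L,c,C,n_0$, depending only on $(M,\psi,t)$, such that for all $n\ge n_0$ and all $p$,

$$P\left(\|\hat\beta-\beta_0\|_\infty>Cn^{-c/\log\gamma}\right)\le n^{-t}.$$

Theorem 1 gives a polynomial rate for all coefficients simultaneously when $p=O(n)$, and consistency when $p\le n^{1+o(1)}$. The main step is to show that the fluctuations of (3) grow only exponentially in $K$. Growth of order $K^K$ would destroy the polynomial rate.

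### 2.2 *Thresholding and the range of variable selection*

Let $1\le q\le p$ be an integer.

**Assumption 5.** $\|\beta_0\|_1\le M\sqrt q$.

Given Assumption 2, this holds if $\beta_0$ has at most $q$ nonzero components. It also allows many weak signals, and it is no restriction when $q=p$. Let $\mathcal P_q$ be the class of laws satisfying Assumptions 1, 2 and 5, and let $\mathcal P_q^0$ be its subclass with at most $q$ nonzero coefficients. Put

$$r_n=\frac{q\log(ep/q)}n,\qquad \Delta_n=\min\{r_n,\ n^{-1/\log\gamma}\}.$$

If $n^{-1/\log\gamma}\le r_n$, let $\check\beta$ be the estimator (3). Otherwise let $\check\beta$ minimize the convex function

$$\frac1n\sum_{i=1}^n\int_0^{X_i^\top\beta}\big([g(x)]_{\tau'}-[Y_i]_{\tau'}\big)\,dx,\qquad\tau'=r_n^{-1/8},\tag{4}$$

over $\mathcal B=\{\beta:\|\beta\|\le M,\ \|\beta\|_1\le M\sqrt q\}$. This second branch is a standard constrained estimator; compare [17].

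Define $\tilde\beta_j=\check\beta_j\mathbf 1\{|\check\beta_j|>a_n\}$ and $\mathscr A_{\beta,a}=\{j:|\beta_j|>a\}$. The selected set is $\hat{\mathscr A}=\mathscr A_{\check\beta,a_n}$.

**Theorem 2** Fix $t>0$, and suppose Assumptions 1–3 and 5 hold.

(i) Under Assumption 4, there are $c,C>0$, depending only on $(M,g,\psi,t)$, for which $\varepsilon_n=C\Delta_n^c$ has the following property. If $n$ is large, $1<u_n\le2$ and $a_n(1-1/u_n)\ge\varepsilon_n$, then with probability at least $1-n^{-t}$,

$$\mathscr A_{\beta_0,a_nu_n}\subset\hat{\mathscr A}\subset\mathscr A_{\beta_0,a_n/u_n}\tag{5}$$

and $\|\tilde\beta-\beta_0\|^2\le4\sum_j\min(\beta_{0j}^2,a_n^2)$.

(ii) Without Assumption 4, suppose that $\Delta_n\to0$. If (3) is computed with a suitably smoothed link, the same conclusion holds for some sequence $\varepsilon_n\to0$, uniformly over $\mathcal P_q$.

For example, suppose $p\le\bar\gamma n$ for an arbitrary constant $\bar\gamma$, and take $q=p$. Part (i) gives (5) with the choices $a_n=C_1n^{-\alpha}$ and $u_n=1+(\log\log n)^{-1}$ of [5], for every $\alpha<c/\log(e+\bar\gamma)$.

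The converse concerns the weaker requirement

$$\mathscr A_{\beta_0,a}\subset\hat{\mathscr A}\subset\mathscr A_{\beta_0,0},\tag{6}$$

which asks only that coefficients above $a$ be kept and that zero coefficients be removed.

**Theorem 3** Under Assumption 3, there are $M_0,c',C'>0$, depending only on $g$, such that the following hold for $M\ge M_0$.

(i) Suppose $n$ is large and $p\ge n\log^2n$. Every selection procedure violates (6) with $a=c'\Delta_n^{C'}$ with probability at least $3/16$ under some law in $\mathcal P_q$.

(ii) For every $\Delta>0$ there is $a>0$ such that, whenever $\Delta_n\ge\Delta$ and $n,q$ are large, every procedure violates (6) with probability at least $3/16$ under some law in $\mathcal P_q^0$.

The unfavorable laws can be taken to have standard normal errors for the identity link, and Bernoulli responses for the logit and probit links.

The two theorems combine into the main result.

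**Theorem 4** Suppose Assumption 3 holds and $M\ge M_0$. For any sequences $p=p_n$ and $q=q_n$, the following are equivalent:

(a) $\Delta_n\to0$.

(b) For some $a_n\to0$ and $u_n\to1$, some procedure satisfies (5) with probability tending to one, uniformly over $\mathcal P_q$.

(c) For some $a=a_n\to0$, some procedure satisfies (6) with probability tending to one, uniformly over $\mathcal P_q$.

If $q_n\to\infty$, the same equivalence holds for $\mathcal P_q^0$.

**Remark 1** The estimator and hypotheses here differ from those of [5], and the two sets of hypotheses are not nested. The exponent stated in [5] can approach $1/3$, which exceeds the constant proved here. However, Assumption 5 of [5] forces $p\le n$. When the variance function is bounded, as in linear and logistic regression, the normalization by $np^{1+\delta}$ in its Assumption 6 even forces $p$ to stay bounded. The lower bound of [13] shows that no fixed exponent can hold for all ratios $p/n$ and all condition numbers.

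**Remark 2** The exponents $c$ and $C'$ are not optimized. For one coefficient in the linear setting of [13], that paper is sharper. No matching lower bound on the rate is claimed here for $p<n\log^2n$, but Theorem 4 has no such restriction. The tuning uses the bound $M$, and (4) also uses $q$.

## 3. Examples

The following models satisfy Assumptions 3 and 4.

**Example 1.** For linear, log-linear and probit regression, take $B=1$, $\mathcal Y=\mathbb R$ and $A(z)=z$, $e^z$ or $\Phi(z)$, respectively. In the last case, integration along a vertical segment gives $|\Phi(z)|\le1+|\operatorname{Im}z|e^{|\operatorname{Im}z|^2/2}$.

**Example 2.** For logistic regression, take $\mathcal Y=[0,1]$, $A(z)=e^{z/2}$ and $B(z)=e^{z/2}+e^{-z/2}$. Then $\psi(y,u)=(1-y)e^{u/2}-ye^{-u/2}$ and $\partial_u\psi\ge e^{-|u|/2}/2$. This is the score of the exponential loss [18].

For these four links and $p\ge n\log^2n$, the smallest threshold at which (6) is attainable therefore lies between $c'\Delta_n^{C'}$ and a constant multiple of $\Delta_n^c$.

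## Appendix

Constants $C$ may change from line to line and do not depend on $n,p,q$ or the law of $(X,Y)$. Three standard facts are used throughout.

First, Assumption 1 gives $\|v^\top X\|_{L^s}\le C\sqrt s\|v\|$ for $v\in\mathbb C^p$ and $s\ge1$. In particular, $\|E(XW)\|\le C\|W\|_{L^2}$ for every scalar random variable $W$.

Second, for independent copies $W_i$ of $W$ and $s\ge2$, symmetrization and Khintchine's inequality give

$$\Big\|\frac1m\sum_{i=1}^mW_i-EW\Big\|_{L^s}\le C\sqrt{s/m}\,\|W\|_{L^s}.\tag{7}$$

Third, for every positive continuous $\omega$ there is $\lambda_0\in(0,1]$ such that

$$E\{\omega(X^\top\beta)XX^\top\}\succeq\lambda_0I\qquad\text{for }\|\beta\|\le M+2.\tag{8}$$

Indeed, for a large constant $C$, the Cauchy–Schwarz inequality gives $E[(v^\top X)^2\mathbf 1\{|X^\top\beta|>C\}]\le M^{-2}/2$ for all unit $v$, and $\omega$ is bounded below on $[-C,C]$.

**Proof of Theorem 1** The proof uses model (1) only through the equation

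$$E\{X\psi(Y,X^\top\beta_0)\}=0.\tag{9}$$

Let $\nu=8(t+2)$ and $c_0\le1/(8\nu)$, so that $e^{\nu K}\le n^{1/8}$. If $K=0$, then $n^{-c/\log\gamma}\ge e^{-c/c_0}$ and the claim holds for large $C$. We may therefore assume $K\ge1$, which implies $p\le n^2$.

*Step 1: the population path.* Let $F(\beta)=E\{X\psi(\bar Y,X^\top\beta)\}$, and note that $\bar Y\in\mathcal Y$. On $\mathbb R^p$, $F$ is the gradient of a strictly convex function $\mathcal F$. By (8), $F'(\beta)\succeq\lambda_0I$ for $\|\beta\|\le M+2$.

Since $|Y-\bar Y|\le Y^2/\tau$, equation (9) gives $\|F(\beta_0)\|\le C/\tau$. Hence $h^\top F(\beta_0+h)>0$ on a sphere $\|h\|=C/\tau$, with a larger $C$. So $\mathcal F$ has a minimizer $\bar\beta$ with

$$\|\bar\beta-\beta_0\|\le C/\tau.\tag{10}$$

For $s\in[0,1]$, let $\beta(s)$ minimize $(1-s)\|\beta\|^2/2+s\mathcal F(\beta)$. It is the unique real zero of $\Psi_s(\beta)=(1-s)\beta+sF(\beta)$. Comparing objective values gives $\|\beta(s)\|\le\|\bar\beta\|\le M+1$.

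By Assumption 4 and Hölder's inequality, $\psi(\bar Y,X^\top\beta)$ is bounded in $L^2$ on the region $\|\operatorname{Re}\beta\|<M+3$, $\|\operatorname{Im}\beta\|<c_1$, for a small constant $c_1$. Thus $F$ is bounded there, and it is holomorphic by the theorems of Fubini and Morera. Cauchy's estimates along complex lines bound $F'$ and $F''$ on a smaller such region, independently of $p$.

Fix $s_0\in[0,1]$ and let $D_0=\Psi_{s_0}'(\beta(s_0))$. Then $\|D_0^{-1}\|\le1/\lambda_0$, and for complex $(s,\beta)$ near $(s_0,\beta(s_0))$,

$$\|\Psi_s'(\beta)-D_0\|\le C(\|\beta-\beta(s_0)\|+|s-s_0|),\qquad\|\Psi_s(\beta(s_0))\|\le C|s-s_0|.$$

So there are constants $c_2\le1$ and $c_3$ such that, for $|s-s_0|<c_3$, the map $\beta\mapsto\beta-D_0^{-1}\Psi_s(\beta)$ is a $1/2$-contraction of the complex ball of radius $c_2$ about $\beta(s_0)$ into itself. Its fixed point is holomorphic in $s$ and equals $\beta(s)$ for $s\in[0,1]$. By the identity theorem, these local extensions agree. Hence $\beta(s)$ is holomorphic, with norm at most $M+2$, on the $c_3$-neighborhood of $[0,1]$.

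*Step 2: the bias.* Take $L=\max(2,2/c_3)$ and $\varrho=(1-e^{-L-1})/(1-e^{-L})>1$. For $|w|\le\varrho$,

$$-1/L\le\operatorname{Re}\phi(w)\le1+1/L,\qquad|\operatorname{Im}\phi(w)|\le\pi/(2L),$$

so $\phi(w)$ lies in that neighborhood. Since $\phi(1)=1$, Cauchy's estimates give

$$\Big\|\bar\beta-\sum_{j\le K}[w^j]\beta(\phi(w))\Big\|\le C\varrho^{-K}.\tag{11}$$

Near $s=0$, write $\beta(s)=\sum_{k\ge1}b_kz^k$ with $z=s/(1-s)$, so that $\beta=-zF(\beta)$. Faà di Bruno's formula gives

$$k!\,b_k=-k\sum_{\pi\in\Pi(\{1,\dots,k-1\})}F^{(|\pi|)}(0)\big[\,|T|!\,b_{|T|}:T\in\pi\big].$$

The factors in each term of (2) depend on disjoint blocks, and $E\hat F_{l,d}=F^{(d)}(0)$. By induction, $EH_S=|S|!\,b_{|S|}$. Thus the sum in (11) equals $E\hat\beta$, and with (10),

$$\|E\hat\beta-\beta_0\|\le C\varrho^{-K}+Cn^{-1/8}.\tag{12}$$

For $|w|\le1/2$ we have $|\phi(w)|\le1/2$, so Cauchy's estimates also give $|c_{k,K}|\le2^{K+1}$.

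*Step 3: moments of an auxiliary recursion.* Fix a real unit vector $v$ and add an index $0$, with $H_{\{0\}}=v$. For other sets containing $0$, define $H_S$ by (2), with $l$ restricted to $S\setminus\{0\}$.

Let $\xi_0,\dots,\xi_K$ be complex numbers of modulus one. For $S\subset\{1,\dots,K\}$ and $1\le j\le K$, define

$$h_j^S=\xi_0v\,\mathbf 1\{j=1\}-\frac1K\sum_{l\in S}\xi_l\sum_{d\ge0}\frac1{d!}\sum_{j_1+\dots+j_d=j-1}\hat F_{l,d}\big[h_{j_1}^{S\setminus\{l\}},\dots,h_{j_d}^{S\setminus\{l\}}\big],\tag{13}$$

where all $j_a\ge1$. Deleting the current block at each step is reminiscent of the self-avoiding recursion of [16]. The vector $h_j^S$ depends only on the blocks in $S$ and is a homogeneous polynomial of degree $j$ in $\xi$. A partition into $d$ parts has $d!$ orderings, so induction gives

$$\Big[\prod_{l\in T}\xi_l\Big]h_{|T|}^S=K^{-|T\setminus\{0\}|}H_T,\qquad\emptyset\ne T\subset S\cup\{0\}.\tag{14}$$

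Let $\mu_j$ be the supremum over $S$ and $\xi$ of the $L^{\nu K/j}$ norm of $\|h_j^S\|$. We show that

$$\mu_j\le(C\sqrt\gamma)^j.\tag{15}$$

Cauchy's estimate on the circle of radius $\sqrt d$ gives, with $0^0=1$,

$$|\psi_d(y)|/d!\le(1+|y|)C^{d+1}d^{-d/2}.\tag{16}$$

For fixed complex unit vectors $v_1,\dots,v_d$, put $W_i=|\psi_d(\bar Y_i)|\prod_a|X_i^\top v_a|/d!$. By (16) and Hölder's inequality, $\|W_i\|_{L^2}\le C^{d+1}$ and $\|W_i\|_{L^s}\le\tau C^{d+1}s^{d/2}$. Suppose $4\le s\le2\nu K$ and $sd\le\nu K$. Then $s^d\le e^{\nu K}\le n^{1/8}$, and (7) gives, for large $n$,

$$\Big\|\frac1m\sum_{i\in I_l}W_i^2\Big\|_{L^{s/2}}\le C^{d+1}\big(1+n^{3/8}\sqrt{s/m}\big)\le2C^{d+1}.\tag{17}$$

Let $\mathbf X$ be the $n\times p$ design matrix and $\Xi=\|\mathbf X\|/\sqrt{Km}$. For unit $x$, $E\exp(\|\mathbf Xx\|^2/M^2)\le2^n$. A $1/2$-net of the sphere with at most $5^p$ points therefore gives

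$$P\{\|\mathbf X\|^2>4M^2(n\log2+p\log5+y)\}\le e^{-y}.$$

Hence $\|\Xi\|_{L^{2\nu K}}\le C\sqrt\gamma$.

Fix $(d,j_1,\dots,j_d)$ in (13). The corresponding sum over $l$ is $\mathbf X^\top$ applied to a single vector, so its norm is at most

$$\Xi\Big(\frac1K\sum_{l\in S}Q_l^2\Big)^{1/2},\qquad Q_l^2=\frac1m\sum_{i\in I_l}\Big|\frac{\psi_d(\bar Y_i)}{d!}\prod_aX_i^\top h_{j_a}^{S\setminus\{l\}}\Big|^2 .$$

The vectors $h_{j_a}^{S\setminus\{l\}}$ are independent of block $l$. For $j\ge2$, apply (17) conditionally on the other blocks with $s=\nu K/(j-1)$, and then apply Hölder's inequality. This gives $\|Q_l\|_{L^s}\le C^{d+1}\prod_a\mu_{j_a}$. For $j=1$ we have $d=0$, and we use $s=2\nu K$. The inequalities of Minkowski and Hölder now yield

$$\mu_j\le C\sqrt\gamma\sum_{d\ge0}C^d\sum_{j_1+\dots+j_d=j-1}\prod_a\mu_{j_a}.$$

Iterating produces a sum over the at most $4^j$ plane rooted trees with $j$ vertices. Each contributes $(C\sqrt\gamma)^jC^{j-1}$. This proves (15).

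*Step 4: fluctuation in the direction $v$.* Let $S=\{1,\dots,k\}$. Choose $i_l\in I_l$ for each $l\in S$, and write $x_l=X_{i_l}$ and $x_0=v$. Unfolding (2) shows that $v^\top H_S$ is the average, over these choices, of

$$\sum_{\mathcal T}\ \prod_{l\in S}\{-\psi_{\deg(l)-1}(\bar Y_{i_l})\}\prod_{\{l,l'\}\text{ an edge of }\mathcal T}x_l^\top x_{l'} .$$

The sum runs over the trees on $S\cup\{0\}$ in which $0$ is a leaf.

Fix $l\in S$ and put $S'=(S\setminus\{l\})\cup\{0\}$. Removing $l$ splits a tree into rooted subtrees whose vertex sets partition $S'$, and in which $0$ has no children. Summing over these subtrees gives

$$v^\top H_S=\frac1m\sum_{i\in I_l}f(X_i,\bar Y_i),\qquad f(x,y)=-\sum_{\pi\in\Pi(S')}\psi_{|\pi|-1}(y)\prod_{T\in\pi}x^\top H_T .$$

The function $f$ does not depend on block $l$. By (14), $f(x,y)$ is the coefficient of $\prod_{l'\in S'}\xi_{l'}$ in

$$-K^{k-1}\sum_{d=1}^k\frac{\psi_{d-1}(y)}{d!}\sum_{j_1+\dots+j_d=k}\ \prod_{a=1}^dx^\top h_{j_a}^{S\setminus\{l\}} .$$

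A coefficient is an average over the torus against a function of modulus one. Therefore Minkowski's inequality, (15), (16) and Hölder's inequality give, for $i\in I_l$,

$$\|f(X_i,\bar Y_i)\|_{L^\nu}\le K^{k-1}\tau\sum_{d=1}^k\frac{(C\sqrt{\nu d})^d}{(d-1)^{(d-1)/2}}\sum_{j_1+\dots+j_d=k}\prod_a\mu_{j_a}\le K^{k-1}\tau(C\sqrt\gamma)^k .$$

Let $E_l$ denote expectation over block $l$ alone. Telescoping over the blocks, Jensen's inequality and (7) give

$$\|v^\top(H_S-EH_S)\|_{L^\nu}\le\sum_{l\in S}\|v^\top(H_S-E_lH_S)\|_{L^\nu}\le K^k\tau m^{-1/2}(C\sqrt\gamma)^k .$$

Since $K^k/k!\le e^K$, $|c_{k,K}|\le2^{K+1}$ and $m\ge n/(2K)$, we obtain

$$\|v^\top(\hat\beta-E\hat\beta)\|_{L^\nu}\le(C_2\gamma)^Kn^{-3/8},$$

where $C_2\ge1$ does not depend on $c_0$.

Choose $c_0$ so that also $c_0(1+\log C_2)\le1/8$. Then $(C_2\gamma)^K\le n^{1/8}$, and Markov's inequality gives

$$P\{|v^\top(\hat\beta-E\hat\beta)|>n^{-1/8}\}\le n^{-\nu/8}=n^{-t-2}.$$

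A union bound over the $p\le n^2$ coordinates, together with (12), completes the proof. □

**Proof of Theorem 2** We first treat the branch (4), in which $r_n=\Delta_n<1$. Let

$$\mathcal R(\beta)=E\int_0^{X^\top\beta}\{g(x)-Y\}\,dx .$$

By (1), and (8) with $\omega=g'$, we have $\mathcal R(\beta)-\mathcal R(\beta_0)\ge\lambda_0\|\beta-\beta_0\|^2/2$ on $\mathcal B$. Since $|y-[y]_{\tau'}|\le y^2/\tau'$, the gradients of $\mathcal R$ and of the expectation of (4) differ by at most $C/\tau'$ on $\mathcal B$. Both functions vanish at zero, so they also differ by at most $C/\tau'$.

The loss in (4) is $2\tau'$-Lipschitz in $X_i^\top\beta$ and vanishes at zero. Let $W=n^{-1}\sum_i\pm X_i$, with independent random signs. By symmetrization and contraction [19, Lemma 6.3 and Theorem 4.12], the supremum over $\mathcal B$ of the deviation of (4) from its mean has $L^s$ norm at most

$$8\tau'\Big\|\sup_{\beta\in\mathcal B}|W^\top\beta|\Big\|_{L^s}\le16M\tau'\Big\|\max_{|S|=q}\|W_S\|\Big\|_{L^s}\le C\tau'\sqrt{r_n+s/n}.$$

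The first inequality separates the $q$ largest coordinates of $W$. The second is a sub-Gaussian union bound over a net of at most $(5ep/q)^q$ sparse unit vectors.

Take $s=t\log n$. Since $1/n\le r_n<1$, the bound is at most $C\tau'r_n^{1/4}$. By Markov's inequality, with probability at least $1-n^{-t}$ we have $\mathcal R(\check\beta)-\mathcal R(\beta_0)\le Cr_n^{1/8}$. Hence $\|\check\beta-\beta_0\|\le Cr_n^{1/16}$.

In the other branch, Theorem 1 gives $\|\check\beta-\beta_0\|_\infty\le C\Delta_n^c$ under Assumption 4. Without that assumption, put

$$g_\epsilon(z)=\frac1{\sqrt{2\pi}\,\epsilon}\int[g(x)]_{1/\epsilon}\,e^{-(z-x)^2/(2\epsilon^2)}\,dx .$$

For small $\epsilon$, this function is entire, has positive derivative on $\mathbb R$, and satisfies

$$|g_\epsilon(z)|\le\epsilon^{-1}e^{|\operatorname{Im}z|^2/(2\epsilon^2)},\qquad|g_\epsilon(u)-g(u)|\le C\epsilon e^{C|u|}\quad(u\in\mathbb R).$$

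So the score $g_\epsilon(u)-y$ has the growth and monotonicity required in Assumption 4, with $\mathcal Y=\mathbb R$. The map $\beta\mapsto E[X\{g_\epsilon(X^\top\beta)-Y\}]$ is the gradient of a convex function and is within $C\epsilon$ of $\nabla\mathcal R$ for $\|\beta\|\le M+1$. As in (10), it has a zero within $C\epsilon$ of $\beta_0$.

That zero satisfies (9) for the new score, so the proof of Theorem 1 applies to it, with $M+1$ in place of $M$. For $n\ge n_\epsilon$, with probability at least $1-n^{-t}$,

$$\|\check\beta-\beta_0\|_\infty\le C\epsilon+C_\epsilon\Delta_n^{c_\epsilon}.$$

If $\Delta_n\to0$ and $\epsilon=\epsilon(n)\to0$ slowly enough, the right side tends to zero.

In all cases, then, $\|\check\beta-\beta_0\|_\infty\le\varepsilon_n$ with probability at least $1-n^{-t}$. On this event (5) holds, because $\varepsilon_n\le a_n(1-1/u_n)\le a_n(u_n-1)$. A retained coordinate has $|\beta_{0j}|>a_n/2$ and error at most $a_n/2$. A removed coordinate has error $|\beta_{0j}|\le2a_n$. Each error is thus at most $2\min(|\beta_{0j}|,a_n)$, which gives the last claim. □

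The proof of Theorem 3 uses two lemmas. The first constructs the response.

**Lemma 1** Under Assumption 3, there is a triple $(U,\sigma,Y)$ with $0<\sigma^2\le1/2$, $E\sigma^{-2}<\infty$ and $EY^4<\infty$ that has the following property. If $\zeta\sim N(0,1)$ is independent of the triple, then $Z=U+\sigma\zeta$ is centered and sub-Gaussian, has variance at least $1/2$, and satisfies $E(Y\mid Z)=g(Z)$. For the identity link, $Y$ can be taken to be $N(Z,1)$ given $Z$. For the logit and probit links, it can be taken to be Bernoulli.

**Proof.** Let $V,\zeta'$ be standard normal and let $T$ have density $x^{1/4}e^{-x}/\Gamma(5/4)$ on $(0,\infty)$, all independent. Put $\tilde g(u)=g(u)+ug'(u)-g''(u)$ and

$$\sigma^2=\tfrac12(1-e^{-2T}),\qquad U=e^{-T}V+\sigma\zeta',\qquad Y=\Gamma(5/4)\,T^{-1/4}\tilde g(V).$$

The moment conditions follow from $ET^{-1}<\infty$. Given $T$, the pair $(V,Z)$ is standard bivariate normal with correlation $e^{-T}$. So $Z$ is standard normal and independent of $T$. Let $P_x$ be the Ornstein–Uhlenbeck semigroup, whose generator maps $g$ to $g''-ug'$. Then

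$$E(Y\mid Z)=\int_0^\infty e^{-x}P_x\tilde g(Z)\,dx=-\int_0^\infty\frac d{dx}\{e^{-x}P_xg(Z)\}\,dx=g(Z).$$

For the three special links take $\sigma^2=1/2$. With $U\sim N(0,1/2)$, the law of $2U$ given $Z$ is $N(Z,1)$. Hence $Y=2U$ gives the linear model and $Y=\mathbf 1\{U>0\}$ gives the probit model. For the logit link, take $Y\sim\text{Bernoulli}(1/2)$ and $U=(Y-1/2)/2$. The conditional log-odds are then $(Z+1/4)^2-(Z-1/4)^2=Z$. □

The second lemma hides a coefficient behind a chain of sparse correlations.

**Lemma 2** Let $J,k,b$ be positive integers with $2+2Jkb\le p$. Let $0<N\le n$ and $0<\theta\le1$, and suppose that

$$\epsilon:=\frac{4Ne^{3N/k}}{kb}\le\min\{1/2,\ n^{-1/J}\}.\tag{18}$$

Put $\kappa=\{N/(800nE\sigma^{-2})\}^{1/2}$ and $\delta=\theta\kappa^{2J+1}$. Then every procedure violates (6) with $a=\delta$ with probability at least $3/16$, under some law that satisfies Assumptions 1 and 2 with a constant $M_0=M_0(g)\ge3$. Its coefficient vector has at most $2+2Jk$ nonzero components and satisfies $\|\beta_0\|_1\le2+\theta\sqrt k$.

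**Proof.** *Step 1: the laws.* Let $u_0=u_{2J+1}=1\in\mathbb R$. Draw independent unit vectors $u_1,\dots,u_{2J}\in\mathbb R^{kb}$ as follows. Split the coordinates into $k$ groups of size $b$. In each group, give one uniformly chosen coordinate the value $\pm k^{-1/2}$ with a random sign, and set the others to zero. These vectors are common to all observations. The two hypotheses are indexed by $\varsigma\in\{-1,1\}$. Put $\varsigma_J=\varsigma$, and $\varsigma_l=1$ for $l\ne J$.

For each observation, draw $(U,\sigma,Y)$ from Lemma 1 and set $\rho=\kappa\{(1-\sigma^2)(\kappa^2+\sigma^2)\}^{-1/2}$. Since $\kappa\le1/40$,

$$\frac{\rho^2}{1-\rho^2}=\frac{\kappa^2}{\sigma^2(1-\kappa^2-\sigma^2)}\le\frac{4\kappa^2}{\sigma^2}.\tag{19}$$

Given the triple, draw independent Gaussian pairs $(G_l,G'_{l+1})$ for $l=0,\dots,2J$. Each pair has standard normal marginals and cross-covariance $\rho\varsigma_lu_lu_{l+1}^\top$. With further independent standard normal variables $\zeta_1,\zeta_2$, let

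$$w_0=\sqrt{1-\sigma^2}\,G_0+\sigma\zeta_1,\qquad w_{2J+1}=\sqrt{\kappa^2+\sigma^2}\,G'_{2J+1},$$

$$w_l=\sqrt{1-\sigma^2}\,G_l+\sqrt{\kappa^2+\sigma^2}\,G'_l\qquad(1\le l\le2J).$$

The covariate vector consists of

$$X^{(1)}=w_0,\qquad X^{(2)}=U+\theta w_{2J+1}+\sqrt{1-\theta^2}\,\sigma\zeta_2-\delta w_0,$$

followed by $w_1,\dots,w_{2J}$ and by independent standard normal coordinates up to dimension $p$.

Given the triple, $(w_0,\dots,w_{2J})$ is centered Gaussian. Its covariance has diagonal blocks $1$ and $(1+\kappa^2)I$, and adjacent blocks $\kappa\varsigma_lu_lu_{l+1}^\top$. This matrix does not depend on the triple, and its eigenvalues lie in $[1/2,2]$.

Define $e_0=w_0$ and $e_{l+1}=u_{l+1}^\top w_{l+1}-\kappa\varsigma_le_l$. Conditionally on the triple, induction shows that $e_l$ is uncorrelated with $w_0,\dots,w_{l-1}$, that $\operatorname{Cov}(w_l,e_l)=u_l$ for $l\le2J$, and that $\operatorname{Var}(e_{2J+1})=\sigma^2$. Put

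$$Z=U+\theta e_{2J+1}+\sqrt{1-\theta^2}\,\sigma\zeta_2 .$$

Then $(Z,Y)$ has the law in Lemma 1 and is independent of $(w_0,\dots,w_{2J})$. Expanding $e_{2J+1}$ gives

$$Z=(1-\varsigma)\delta X^{(1)}+X^{(2)}+\theta\sum_{l=1}^{2J}\Big\{\prod_{j=l}^{2J}(-\kappa\varsigma_j)\Big\}u_l^\top w_l=:X^\top\beta_0 .$$

Hence (1) holds, with $\beta_{01}=0$ if $\varsigma=1$ and $\beta_{01}=2\delta$ if $\varsigma=-1$. The stated sparsity bounds hold, and $\|\beta_0\|\le2$. The linear map that replaces $X^{(2)}$ by $Z$ and its inverse both have norm at most $2$. So Assumptions 1 and 2 hold with a constant depending only on $g$.

*Step 2: reduction to the Gaussian pairs.* Reveal all triples, all pairs and all auxiliary normal variables. The sample is a function of these that does not involve $\varsigma$ or the $u_l$. Condition on everything except the pairs; the law of these conditioning variables does not depend on $\varsigma$. By (19) and Markov's inequality, with probability at least $3/4$,

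$$\sum_{i=1}^n\frac{\rho_i^2}{1-\rho_i^2}\le\frac N{50}.\tag{20}$$

Assume (20). Call the $n$ copies of $(G_l,G'_{l+1})$ *edge $l$*. Let $\mathsf L_{u,v}$ be the density of an edge with directions $(u,v)$, relative to independent standard normal vectors, and let $E_0$ be expectation under that reference law.

By Mehler's formula, the density of one pair is $\sum_j\rho^j\mathsf h_j(u^\top G)\mathsf h_j(v^\top G')$, where $\mathsf h_j$ are the orthonormal Hermite polynomials. Consequently,

$$E_0\mathsf L_{u,v}\mathsf L_{u',v'}=\prod_{i=1}^n\{1-\rho_i^2(u^\top u')(v^\top v')\}^{-1}\le\exp\Big\{\frac N{50}|u^\top u'|\,|v^\top v'|\Big\}.\tag{21}$$

Let $R$ be the inner product of two independent draws from the prior, and put $D=kbe^{-3N/k}=4N/\epsilon$. Since $\cosh y-1\le y^2e^{|y|}/2$,

$$Ee^{xR}=\Big\{1+\frac{\cosh(x/k)-1}b\Big\}^k\le e^{x^2/(2D)}\qquad\text{for }|x|\le3N.\tag{22}$$

*Step 3: decay of information along the chain.* For $l\le J$, let $R_l$ be the inner product of two conditionally independent draws from the posterior of $u_l$ given edges $0,\dots,l-1$. Thus $R_0=1$. Put $\Lambda_l=\log E\exp(N^2R_l^2/D)$. We control these posterior overlaps by second moments, an idea used for a single spiked matrix in [20].

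Fix $l<J$. Let $Q$ be the law under which edges $0,\dots,l-1$ keep their distribution and edge $l$ is independent standard normal. The density of edges $0,\dots,l$ relative to $Q$ is the average $\mathsf L$ of $\mathsf L_{u,v}$, where $u$ follows the posterior of $u_l$ and $v$ follows the prior.

Let $f\ge0$. Write $\langle f\rangle$ for the conditional mean of $f(R_{l+1})$ given edges $0,\dots,l$. The Cauchy–Schwarz inequality, Bayes' formula and (21) give

$$Ef(R_{l+1})=E_Q[\mathsf L\langle f\rangle]\le\big(E_Q[\mathsf L^2\langle f^2\rangle]\big)^{1/2}\le\big(E[f(R)^2e^{N|R_l||R|}]\big)^{1/2},$$

where $R$ is independent of $R_l$. Take $f(x)=e^{s|x|}$ with $0\le s\le N$. By (22),

$$Ee^{s|R_{l+1}|}\le\sqrt2\exp(2s^2/D+\Lambda_l/2).$$

For $x\in[0,1]$, take $s=Nx$. Since $2N/D\le1/2$, this gives $P(|R_{l+1}|>x)\le\sqrt2\,e^{\Lambda_l/2-Nx^2/2}$. As $|R_{l+1}|\le1$, integrating the tail yields

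$$Ee^{NR_{l+1}^2/4}\le1+\sqrt2\,e^{\Lambda_l/2}\le e^{1+\Lambda_l/2}.\tag{23}$$

Because $N^2/D=\epsilon N/4$, Jensen's inequality now gives $\Lambda_{l+1}\le\epsilon(1+\Lambda_l/2)$. Starting from $\Lambda_0=\epsilon N/4$, induction gives $\Lambda_l\le1+\epsilon^{l+1}N$. By (18), $\Lambda_{J-1}\le2$. So (23) gives $Ee^{NR_J^2/4}\le e^2$.

*Step 4: the middle edge.* By symmetry, edges $J+1,\dots,2J$ give a posterior overlap $R'_J$ for $u_{J+1}$ that is an independent copy of $R_J$. Let $Q$ now be the law of all edges with edge $J$ replaced by independent standard normal vectors. It does not depend on $\varsigma$. Let $P_\varsigma$ be the law of all edges, averaged over the prior. By (21) and Jensen's inequality,

$$1+\chi^2(P_\varsigma,Q)\le Ee^{N|R_JR'_J|/50}\le\big(Ee^{NR_J^2/100}\big)^2\le e^{4/25}<\tfrac54 .$$

Thus each $P_\varsigma$ is within total variation distance $1/4$ of $Q$. Allowing for the failure of (20), the two mixtures are within distance $1/4+(3/4)(1/2)=5/8$ of each other.

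A procedure satisfying (6) with $a=\delta$ selects the first variable exactly when $\varsigma=-1$. Its failure probabilities under the two mixtures therefore sum to at least $3/8$. □

**Proof of Theorem 3** (i) Put $\ell=\log(p/n)\ge2\log\log n$ and take

$$J=\Big\lceil\frac{3\log n}\ell\Big\rceil,\quad k=\Big\lceil\frac n\ell\Big\rceil,\quad b=\Big\lfloor\frac p{4Jn}\Big\rfloor,\quad N=\frac n{24},\quad\theta=\min\{1,\sqrt{q/k}\}.$$

For large $n$ we have $J\le\log n\le e^{\ell/2}$, $b\ge e^{\ell/2}/5$ and $2+2Jkb\le p$. Moreover,

$$\epsilon\le\ell e^{\ell/8-\ell/2}\le e^{-\ell/3}\le\min\{1/2,n^{-1/J}\}.$$

So Lemma 2 applies, with $\kappa$ depending only on $g$ and with $\|\beta_0\|_1\le3\sqrt q$.

If $\theta<1$, put $x=q/n$. Then $x\ell<1$ and $\theta^2\ge x\ell/2$, so

$$r_n=x\ell+x\log(e/x)\le3\sqrt{x\ell}\le5\theta .$$

Hence $\theta\ge\Delta_n/5$ in all cases. Since $\log\gamma\le2\ell$,

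$$\delta\ge\tfrac15\Delta_n\,\kappa^{3+12\log n/\log\gamma}\ge c'\Delta_n^{C'} .$$

(ii) If $\Delta_n\ge\Delta$, there is $\eta\in(0,1]$, depending only on $\Delta$, such that $r_n\ge\eta$ and $p\ge n^{1+\eta}$ for large $n$. Let $q'=\min(q,n)$, so that $q'\log(ep/q')\ge\eta n$. Take

$$J=\lceil2/\eta\rceil,\quad k=\lfloor q'/(4J)\rfloor,\quad b=\lfloor p/q'\rfloor,\quad N=\frac{\eta n}{192J},\quad\theta=1 .$$

For large $n$ and $q$ we have $2+2Jk\le q$, $2+2Jkb\le p$ and $b\ge n^\eta/2$. Also

$$k\log b\ge\frac{q'}{16J}\log\frac{ep}{q'}\ge12N .$$

Therefore $\epsilon\le\frac13b^{-3/4}\log b\le n^{-\eta/2}$, and (18) holds. Lemma 2 applies with a value of $\delta$ that depends only on $\eta$ and $g$.

The last assertion of the theorem follows from the special cases of Lemma 1. □

**Proof of Theorem 4** Suppose (a) holds, and take $\varepsilon_n\to0$ from Theorem 2(ii). The choices $a_n=\sqrt{\varepsilon_n}$ and $u_n=(1-\sqrt{\varepsilon_n})^{-1}$ give (b). Statement (b) implies (c), with $a=a_nu_n$.

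If (a) fails, then $\Delta_n\ge\Delta>0$ along a subsequence. Along it $\log\gamma$ is at least a constant multiple of $\log n$, so eventually $p\ge n\log^2n$. Theorem 3(i) then rules out (c).

For $\mathcal P_q^0$, sufficiency follows from $\mathcal P_q^0\subset\mathcal P_q$, and necessity follows from Theorem 3(ii). □
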